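# How Well Can the Unseen Be Known? The Exact Error of Vocabulary Size Estimation in the LNRE Zone

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus reveals only part of the vocabulary from which it is drawn, and the remainder has to be estimated. Bhat and Sproat (2009) showed that the number of unseen words can be estimated to within $\epsilon n$, almost surely. They assumed that the $n$ tokens are i.i.d., that all word probabilities lie between $a/n$ and $b/n$ for constants $0<a<b$, and that the scaled shadows converge to a limit $Q$. Under the same assumptions we prove the almost sure error bound $(e^{-D(\nu\|Q)}+o(1))\,n\rho_n$. Here $\rho_n=\exp(-\Theta(\log n/\log\log n))$ is an explicit sequence, $\nu$ is an explicit law on $[a,b]$, and $D$ is relative entropy. A *single* estimator attains this bound without being given $a$, $b$ or $Q$. When the relative entropy is finite and samples of different sizes are independent, no estimator can guarantee a smaller constant, even if it is given all three.

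## 1 Introduction

Counts of word types depend heavily on how much text has been read. Most types are rare, so even a large corpus misses many of them. A standard model for this situation is the zone of a *Large Number of Rare Events* (LNRE), in which each word has probability between $a/n$ and $b/n$ in an i.i.d. sample of size $n$ (Khmaladze, 1987; Baayen, 2001). The population is summarized by its *scaled shadow*, the distribution of $n$ times the probability of a random token. This is assumed to converge to a limit $Q$.

The main theorem of (Bhat and Sproat, 2009) gives, for each $\epsilon>0$, an estimator of the number of unseen words whose error is eventually at most $\epsilon n$. The estimator depends on $a$ and $b$, and the authors sketch a way to remove this dependence. Their theorem does not say how small the error can be, how it depends on $Q$, or how much is lost by not knowing the parameters.

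This study addresses the three questions in the same model. We give an explicit rate and the constant $e^{-D(\nu\|Q)}$ that multiplies it, and we attain both with no knowledge of the parameters. If $D(\nu\|Q)$ is finite, the constant is the smallest that can be guaranteed over populations with limit $Q$, for independent samples. If it is infinite, our error is of smaller order than the rate. We also prove a version for a single sample at a prescribed confidence level.

## 2 Previous Work

Results related to ours fall into three groups.

1. *Consistency in the LNRE zone.* Shadows and the convergence of profiles come from (Wagner et al., 2006). After (Bhat and Sproat, 2009), strongly consistent estimators of the vocabulary size were obtained in (Ohannessian et al., 2011). These use either known bounds on the zone or further assumptions on the shadows.

2. *Rates for support size.* With only a lower bound on the probabilities, the problem is studied in (Valiant and Valiant, 2011) and (Wu and Yang, 2019). For the lower bound $a/n$, Wu and Yang show that the minimax error is $n\exp(-\Theta(\sqrt{\log n}))$. This is the best earlier guarantee we know for our problem. A weighted form of their Chebyshev estimator appears in (Chien and Milenkovic, 2019). Prediction over a finite further sample (Orlitsky et al., 2016; Eriksson, 2026) has a different target.

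3. *Functionals of mixtures.* Duality describes the minimax error of a linear functional up to constant factors, through a modulus that remains to be evaluated (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Polynomials of degree $\log n/\log\log n$ are used for Poisson mixtures in (Roueff and Rydén, 2005). Closest to our rate is (Ali, 2026), which treats a latent proportion in a bivariate Poisson mixture. It finds the leading term of the *logarithm* of the minimax risk, and that exponent agrees with ours.

We take from this literature the use of Chebyshev polynomials, the method of two priors with nearly matching moments, and the duality between the two. We also use the classical norm of (Bargmann, 1961), Bernstein–Szegő measures and Szegő's theorem. Selecting an estimator by preliminary tests is in the spirit of (Lepski, 1990). Our contributions are the exact error at each limiting shadow and its attainment without knowledge of the zone or the shadow.

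## 3 Optimal Estimator of Vocabulary Size

### 3.1 The Scaling Model

A *zone* is an interval $C=[a,b]$ with $0<a<b$. Bhat and Sproat write its endpoints as $\check c,\hat c$. Let $\mathcal P_n(C)$ consist of the distributions $\mathbb P_n$, with support $\Omega_n\subset\mathbb N$, whose *rates* $y_\omega=n\mathbb P_n(\omega)$, $\omega\in\Omega_n$, all lie in $C$. The scaled shadow is
$$Q_n=\frac1n\sum_{\omega}y_\omega\delta_{y_\omega}.$$

We observe $n$ independent draws from $\mathbb P_n$. Let $Y_\omega$ be the count of the word $\omega$, and let $\varphi_k$ be the number of words with count $k$. The *profile* is $(\varphi_k)_{k\ge1}$. Our target is the number $\mathbb O_n$ of words with count zero. Estimating $\mathbb O_n$ is equivalent to estimating $|\Omega_n|$, since their difference is observed.

The letter $K$ denotes a positive constant that may change from line to line. Bounds involving a variable zone or rate are uniform over compact subsets of $\{0<a<b\}$ and $(0,\infty)$, respectively.

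### 3.2 Shadows on the Circle

To a zone we attach the numbers
$$c=\frac{a+b}2,\quad r=\frac{b-a}2,\quad \gamma=\frac rb,\quad \theta=\frac{r^2}b,\quad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$
Put $x=(c-y)/r$ and $w(y)=e^{\theta x}$. For $y\in C$ write $x=\cos t$ and $\zeta=e^{it}$. The rate $y=0$ corresponds to $x_0=(q+q^{-1})/2$, and
$$y=\frac r{2q}|1-q\zeta|^2,\qquad \frac r{2q}(1-q^2)=\sqrt{ab},\qquad \theta(x_0-q)=\gamma\sqrt{ab}.\tag{1}$$
Two probability measures on $C$ will be needed:
$$d\alpha=\frac{dy}{\pi\sqrt{(y-a)(b-y)}},\qquad d\nu=\frac{\sqrt{ab}}y\,d\alpha .$$

We identify a probability measure $Q$ on $C$ with the symmetric measure $f\,dt/2\pi+Q_s$ on the unit circle that projects onto it, where $Q_s$ is singular. Then $\alpha$ is uniform, and the density of $\nu$ is the Poisson kernel at $q$.

The relative entropies $D(\alpha\|Q)$ and $D(\nu\|Q)$ are finite exactly when $\log f$ is integrable. In that case let $W\in H^1$ be the outer function with $|W|=f$ and $W(0)>0$. It has real coefficients, and Poisson's formula gives
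$$W(0)=e^{-D(\alpha\|Q)},\qquad (1-q^2)W(q)=e^{-D(\nu\|Q)}.\tag{2}$$

We use Szegő's theorem in the following form (Simon, 2005, Sections 2.4–2.5).

- If $\log f$ is integrable, the reversed orthonormal polynomials $p_k^*$ of $Q$ satisfy $(p_k^*)^2\to1/W$ in the open disc, and $|p_k^*|^2dQ\to dt/2\pi$ weakly.
- Otherwise, the infimum of $\int|p|^2dQ$ over polynomials with $p(q)=1$ is zero.

By symmetry, the polynomials can be taken real in both cases.

### 3.3 The Staircase

We allow a failure probability $e^{-L}$, where $L=L_n$ satisfies
$$L/\log\log n\to\infty,\qquad L=o(n).\tag{3}$$
Set
$$E_j=\frac{2e^{-\gamma\sqrt{ab}}}{\sqrt{ab}\,(1-q^2)}\,q^j,\qquad N_j=\frac{e^{-\theta}}2\,j!\Big(\frac4\theta\Big)^{j-1},\qquad \xi_j=\frac{N_jL}n .$$
Let $m_C$ be the largest $j$ with $\xi_j\le1$, and let $\mu=\log(n/L)/\log\log(n/L)$.

**Definition 1** *For $\kappa>0$, the staircase is*
$$\rho_n=E_0\prod_{j\ge1}\frac{q+\tau_j}{1+q\tau_j},\qquad \tau_j=\min\{1,\sqrt{\kappa\xi_j}\}.\tag{4}$$
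*For a shadow $Q$ with $Q(\{b\})>0$ and $D(\nu\|Q)<\infty$, we take $\kappa=Q(\{b\})e^{2D(\alpha\|Q)}$. For every other shadow we take $\kappa=1$.*

A sequence of sample sizes lies *on the plateaus* if $\xi_{m_C}\to0$ and $\xi_{m_C+1}\to\infty$.

**Lemma 1** *Fix $\kappa$, and let $m$ be the last index with $\tau_m<1$. For large $n$ we have $|m-m_C|\le1$, $m\sim\mu$, and*
$$\rho_n\sim E_{m-1}\frac{q+\tau_m}{1+q\tau_m}\asymp q^{m_C}.\tag{5}$$
*On the plateaus, $\rho_n\sim E_{m_C}$. Multiplying $L$ by $1+o(1)$ multiplies $\rho_n$ by $1+o(1)$. Finally, $\log\rho_n$ is locally Lipschitz in $(a,b)$, and both $-\partial_a\log\rho_n$ and $\partial_b\log\rho_n$ lie in $[\mu/K,K\mu]$ wherever they exist.*

**Proof:** We have $N_j/N_{j-1}=4j/\theta$ and $\log N_j=j\log j+O(j)$. In particular, $\sum_{j<m}\tau_j=O(m^{-1/2})$. This gives everything except the derivative bounds.

Differentiating Equation (4) with respect to either endpoint gives
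$$\partial\log\rho_n=m\Big(\partial\log q-\frac\beta2\,\partial\log\theta+o(1)\Big),\qquad \beta=\frac{\tau_m(1-q^2)}{(q+\tau_m)(1+q\tau_m)}.$$
Here $0\le\beta\le(1-q)/(1+q)=\sqrt{a/b}$. The bounds follow from
$$-\partial_a\log\rho_n=\frac m{b-a}\Big(\sqrt{\frac ba}-\beta+o(1)\Big),\qquad \partial_b\log\rho_n=\frac m{b-a}\Big(\sqrt{\frac ab}-\beta\,\frac{a+b}{2b}+o(1)\Big).\qquad\square$$

### 3.4 Profiles and their Fluctuations

For a power series in $x$ define
$$\Big\|\sum_j c_jx^j\Big\|^2=\sum_j|c_j|^2j!\,\theta^{-j}.$$
The monomials $e_j=x^j/\|x^j\|$ are orthonormal. Let $T_j$ be the Chebyshev polynomial, and put $A_j=2^{j-1}\|x^j\|$ and $\hat T_j=T_j/A_j$. Then
$$A_j=2\sqrt{j/\theta}\,A_{j-1},\qquad N_j=\tfrac12\theta e^{-\theta}A_j^2.\tag{6}$$

**Lemma 2** *For $j\ge1$, both $\hat T_j$ and the functional that extracts the coefficient of $\hat T_j$ have norm at most $K$. Given $\delta>0$, if $J$ is large and then $m$ is large, the following have norm at most $1+\delta$:*

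*(a) the polynomial $\sum_{l=0}^J\frac{(\theta/4)^l}{l!}\hat T_{m+2l}$;*

*(b) the functional sending $\hat T_{m-2l}$ to $\frac{(-\theta/4)^l}{l!}$ for $0\le l\le J$, and every other $\hat T_j$ to zero.*

**Proof:** By the standard Chebyshev expansions, the coefficient of $e_{j-2l}$ in $\hat T_j$ and the coefficient of $\hat T_j$ in $e_{j+2l}$ are, respectively,
$$\frac{(-\theta/4)^l}{l!}\cdot\frac{j\,(j-l-1)!}{\sqrt{j!\,(j-2l)!}},\qquad \frac{(\theta/4)^l}{l!}\cdot\frac{\sqrt{j!\,(j+2l)!}}{(j+l)!}.\tag{7}$$
The second factors are at most $2$ and $2^l$, and both tend to $1$ as $j\to\infty$. This proves the first claim.

Now take coordinates in the basis $(e_j)$ and shift the index by $m$. By dominated convergence, the coordinates in (a) and (b) converge in $\ell^1$ to the Fourier coefficients of
$$e^{-\theta\zeta^{-2}/4}\sum_{l\le J}\frac{(\theta\zeta^2/4)^l}{l!}\qquad\text{and}\qquad e^{\theta\zeta^2/4}\sum_{l\le J}\frac{(-\theta\zeta^{-2}/4)^l}{l!}.$$
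As $J\to\infty$, both tend uniformly to $e^{\theta(\zeta^2-\zeta^{-2})/4}$, which has modulus one on the circle. Parseval's identity finishes the proof. $\square$

Write $\pi_k(y)=e^{-y}y^k/k!$ and $\mathbf E_yu=\sum_ku(k)\pi_k(y)$. We say that a bounded sequence $u$ *represents* $P$ if $\mathbf E_yu=w(y)P(x)$ for all $y$.

**Lemma 3** *Every bounded $u$ represents an entire function $P$, and*
$$\mathbf E_bu^2=e^{-\theta}\|P\|^2.\tag{8}$$
*Every polynomial is represented by a bounded sequence. The sequence representing $T_j$, $j\ge1$, satisfies*
$$\sup|u|\le K2^{-j}N_j,\qquad \mathbf E_yu^2\le KN_jv(y)^j,\qquad v(y)=\frac{y+|y-b|/2}{b}.\tag{9}$$
*Here $1/2\le v(y)<1$ for $y<b$, and $v(y)\le|x|$ for $y\ge b$.*

**Proof:** Let $F(z)=\mathbf E_zu$. Integration in polar coordinates gives
$$\mathbf E_yu^2=\frac{e^{-y}}{\pi y}\int_{\mathbb C}|e^zF(z)|^2e^{-|z|^2/y}\,dA(z).$$
Substitute $F(z)=e^{\gamma(c-z)}P((c-z)/r)$ and complete the square. Since $(1-\gamma)b=c$, we obtain
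$$\mathbf E_yu^2=e^{2\gamma(c-y)+\gamma^2y}\;\mathbf E\left|P\Big(\frac{(1-\gamma)(b-y)+\sqrt y\,Z}r\Big)\right|^2,\tag{10}$$
where $Z$ is standard complex Gaussian. Setting $y=b$ gives Equation (8).

For a polynomial $P$, take $u(k)$ to be the $k$th derivative of $e^ywP$ at $y=0$. When $P=x^j$, Leibniz's rule and the bound $\binom ki(1-\gamma)^{k-i}\le\gamma^{-i}$ give
$$|u(k)|\le e^{2\gamma c}j!\,\theta^{-j}.$$
For real $d$ with $|d|\le\Delta=|y-b|$, we have $d^{2k}/k!\le e^{2\Delta}(\Delta/2)^k$. Therefore
$$\mathbf E|d+\sqrt yZ|^{2j}=j!\sum_k\binom jky^{j-k}\frac{d^{2k}}{k!}\le j!\,e^{2\Delta}(y+\Delta/2)^j.$$
Thus the sequence representing $e_j$ has $\sup|u|\le K\|x^j\|$ and $\mathbf E_yu^2\le Kv(y)^j$. Equation (9) follows from Equation (7) by the triangle inequality, using $v\ge1/2$ and $\|x^i\|^2\le e^\theta\|x^j\|^2$ for $i\le j$. The bound $v\le|x|$ holds because $r<b/2$. $\square$

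The counts are not independent, but their exponential moments can be bounded almost as if they were.

**Lemma 4** *If all rates lie in a fixed compact subset of $(0,\infty)$ and $\sup|u|\le\delta\le1$, then*
$$\mathbf E\exp\sum_\omega u(Y_\omega)\le K\exp\sum_\omega\Big(\mathbf E_{y_\omega}u+\frac{e^\delta}2\mathbf E_{y_\omega}u^2\Big).$$

**Proof:** The counts are independent Poisson variables conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. Hence the left side is at most
$$e\sqrt n\;\widetilde{\Pr}\Big(\sum_\omega Y_\omega=n\Big)\prod_\omega\mathbf E_{y_\omega}e^u,$$
where $\widetilde{\Pr}$ is the product of the Poisson laws tilted by $e^u$.

Each tilted law gives probability at least $1/K$ to both $0$ and $1$. Its characteristic function therefore has modulus at most $e^{-t^2/K}$ on $[-\pi,\pi]$. There are at least $n/K$ words, so Fourier inversion bounds the tilted probability by $K/\sqrt n$. Finally, use $e^u\le1+u+e^\delta u^2/2$. $\square$

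### 3.5 The Exact Error in Estimating $\mathbb O_n$

#### 3.5.1 A Heuristic Derivation

This subsection is motivation, and only its identity (11) is used later. A sequence $u$ with $u(0)\ne0$ defines an estimator $\hat{\mathbb O}_n$ by
$$\hat{\mathbb O}_n=-\sum_{k\ge1}\frac{u(k)}{u(0)}\varphi_k,\qquad\text{so that}\qquad \mathbb O_n-\hat{\mathbb O}_n=\frac1{u(0)}\sum_{\omega\in\Omega_n}u(Y_\omega).\tag{11}$$
We want $\mathbf E_yu$ to be small on $C$ and large at zero, which suggests a Chebyshev polynomial $T_m$. Its bias is of order $nq^m$, and its noise is tolerable until $N_mL$ reaches $n$. This explains the staircase.

A combination of neighboring Chebyshev polynomials oscillates inside an envelope that we can choose. The envelope should be small where $Q$ is heavy, and optimizing it is Szegő's extremal problem. This explains the relative entropy. The noise comes from words with rates near $b$, which explains the role of $Q(\{b\})$.

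#### 3.5.2 Optimality

Our main result is the following sharp form of Theorem 1 of (Bhat and Sproat, 2009). We use the convention $e^{-\infty}=0$.

**Theorem 1** *Define $\rho_n$ with $L=\log n$. There is an estimator $\tilde{\mathbb O}_n$, depending only on $n$ and the profile, with the following property. For every zone $C$ and every sequence $\mathbb P_n\in\mathcal P_n(C)$ with $Q_n\to Q$ weakly,*
$$\limsup_{n\to\infty}\frac{|\tilde{\mathbb O}_n-\mathbb O_n|}{n\rho_n}\le e^{-D(\nu\|Q)}\quad\text{almost surely.}$$
*Conversely, let $Q$ be a probability measure on $C$ with $D(\nu\|Q)<\infty$. Let $\hat{\mathbb O}_n$ be any estimators, possibly depending on $C$ and $Q$. There is a sequence $\mathbb P_n\in\mathcal P_n(C)$, defined for large $n$, with $Q_n\to Q$, such that for independent samples*
$$\limsup_{n\to\infty}\frac{|\hat{\mathbb O}_n-\mathbb O_n|}{n\rho_n}\ge e^{-D(\nu\|Q)}\quad\text{almost surely.}$$

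We deduce it from a statement about one sample at a time, in which $n$ may run through any infinite set of integers.

**Theorem 2** *Let $L$ satisfy Equation (3).*

*(a) There is an estimator $\tilde{\mathbb O}_n$, depending only on $n$, the sequence $L$ and the profile, such that for every zone $C$, every sequence $\mathbb P_n\in\mathcal P_n(C)$ with $Q_n\to Q$, and every $z>e^{-D(\nu\|Q)}$,*
$$\Pr\big(|\tilde{\mathbb O}_n-\mathbb O_n|>zn\rho_n\big)\le e^{-L}\quad\text{for all large }n.$$

*(b) Let $0<z<e^{-D(\nu\|Q)}$, and let $\mathcal U$ be a weak neighborhood of $Q$. Suppose that $Q(\{b\})>0$, or that $n$ runs on the plateaus. Then for all large $n$ and every estimator, some $\mathbb P_n\in\mathcal P_n(C)$ with $Q_n\in\mathcal U$ satisfies*
$$\Pr\big(|\hat{\mathbb O}_n-\mathbb O_n|>zn\rho_n\big)>e^{-L}.$$

**Proof of Theorem 1:** Apply part (a) with $L=\log n+2\log\log n$. By Lemma 1, this changes $\rho_n$ by a factor $1+o(1)$. The first Borel–Cantelli lemma gives the upper bound.

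For the converse, let $\mathcal N$ be the set of $n$ satisfying $N_j\log j\le n/\log n\le N_{j+1}/\log j$ for some $j\ge2$. It lies on the plateaus, and $\sum_{n\in\mathcal N}1/n=\infty$. Apply part (b) on $\mathcal N$, with neighborhoods shrinking slowly to $Q$ and with $z$ increasing slowly to $e^{-D(\nu\|Q)}$.

For the remaining $n$, choose any distributions whose shadows tend to $Q$. These exist, for example by part (b) applied to $(1-\varepsilon)Q+\varepsilon\delta_b$. The second Borel–Cantelli lemma completes the proof. $\square$

#### 3.5.3 A Family of Linear Estimators

Enumerate the polynomials with rational coefficients, beginning with $1$, and fix an integer $R\ge2$. A pair $(g,m)$ is *admissible* for $C$ if $g$ is among the first $R$ polynomials and
$$g(q)\ge1/R,\qquad |m-m_C|\le1,\qquad \xi_m\le R.$$
Let $\bar g(y)=|g(\zeta)|$ on $C$, extended continuously by constants on either side. Let $\chi(y)=\min\{1,(1-R(b-y))_+\}$. Define
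$$B(C,g,m)=\frac{E_{m-1}}{g(q)}\left[q\int\bar g\,dQ_n+|g(0)|\Big(\xi_m\int\chi\,dQ_n\Big)^{1/2}\right].\tag{12}$$

The zone will later be chosen from the data, so we must allow some rates to fall outside it. Their effect is measured by
$$G_C=\sum_{\omega:\,y_\omega\notin C}\Gamma_C(y_\omega),\qquad \Gamma_C(y)=\big(|x|+\sqrt{x^2-1}\big)^{m_C}.$$

**Proposition 1** *Fix $R$, $\varepsilon>0$, and compact ranges for the zones and the rates. There is $\delta>0$ such that, for large $n$, every zone and admissible pair has an estimator of the form (11) satisfying*
$$|\hat{\mathbb O}_n-\mathbb O_n|\le nB(C,g,m)+(\varepsilon n+KG_C)E_{m-1}$$
*with probability at least $1-Ke^{-(1+\delta)L}$, under every distribution with rates in the given range.*

**Proof:** Let $p(z)=\sum_{k\le J}p_kz^k$ be the Taylor polynomial of $(1-qz)^2e^{-\theta z}g(z)$. Let $u$ represent
$$\frac r2\left[\sum_{k=0}^Jp_kT_{m-k}+g(0)A_m\sum_{l=1}^J\frac{(\theta/4)^l}{l!}\hat T_{m+2l}\right].\tag{13}$$
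Fix a small $\delta$, take $J$ large, and then take $n$ large.

On $C$, the first sum equals $\operatorname{Re}(\zeta^{-m}p(\zeta))$, and the second term is $O(1/m)$. Also $T_j(x_0)=(q^j+q^{-j})/2$. Equation (1) therefore gives
$$|\mathbf E_yu|\le y\big(q\bar g(y)+\delta\big)\quad(y\in C),\qquad u(0)\ge\frac{g(q)-\delta}{E_{m-1}}.\tag{14}$$

For $1\le k\le J$, the norm of $T_{m-k}$ is $o(A_m)$. Lemma 2(a) and Equations (6) and (8) thus give
$$\mathbf E_bu^2\le\tfrac12bN_m\big(g(0)^2+\delta/2\big).$$
For $y\le b$ we have $\mathbf E_yu^2\le e^{b-y}\mathbf E_bu^2$. Equation (9) also gives $\mathbf E_yu^2\le KN_mv(y)^m$. Using the first bound near $b$ and the second elsewhere,
$$\mathbf E_yu^2\le\tfrac12yN_m\big(g(0)^2\chi(y)+\delta\big)\qquad(y\in C).$$
Outside $C$ we have $|\mathbf E_yu|\le K\Gamma_C(y)$ and $\mathbf E_yu^2\le KN_m\Gamma_C(y)$. Moreover, $\sup|u|\le Km^J2^{-m}N_m$.

Put
$$\beta^2=\xi_m\Big(g(0)^2\int\chi\,dQ_n+\delta\Big)+\delta,\qquad \lambda=\frac{2L}{\beta n}.$$
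Then $\lambda N_m=O(1)$, so $\lambda\sup|u|\to0$. Apply Lemma 4 to $\pm\lambda u$, followed by Markov's inequality. With the stated probability,
$$\Big|\sum_\omega u(Y_\omega)\Big|\le n\Big(q\int\bar g\,dQ_n+\delta\Big)+(1+\delta)\beta n+KG_C .$$
Dividing by $u(0)$ proves the claim when $\delta$ is small enough. $\square$

#### 3.5.4 The Lower Bound

We construct two shadows near $Q$ that have different vocabulary sizes but similar profiles.

**Lemma 5** *Suppose that $D(\nu\|Q)<\infty$ and $\eta=Q(\{b\})>0$. Fix $s\in(0,1)$ and $\varepsilon>0$, and put $a_m=a(1+3m^{-2})$. For large $m$ there are positive measures $Q^\pm=\bar Q\pm\sigma$ on $[a_m,b]$ with the following properties.*

*(i) $\bar Q$ is a probability measure with $\bar Q(\{b\})\ge\eta-\varepsilon$. As $m\to\infty$, both $Q^\pm$ converge weakly to a law within total variation distance $\varepsilon$ of $Q$.*

*(ii) $\sigma$ has a uniformly bounded density with respect to the arcsine law of $[a_m,b]$, and*
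$$\int d\sigma=o(q^m),\qquad \int\frac{d\sigma}y\ge\Big(e^{-D(\nu\|Q)}\frac{q+s}{1+qs}-\varepsilon\Big)E_{m-1}.$$

*(iii) With $\Delta_k=\int\pi_k(y)y^{-1}d\sigma$,*
$$\sum_{k\ge1}\frac{\Delta_k^2}{\pi_k(b)}\le\frac{2\big(s^2W(0)^2+\varepsilon\big)}{bN_m}.$$

**Proof:** Dilations of $W$ converge to $W$ in $H^1$ and have no zeros on the closed disc. Approximate the inverse square root of $e^{\theta z}$ times such a dilation by a Taylor polynomial. This gives a real polynomial $\Pi$, without zeros on the closed disc, for which $W_1=e^{-\theta z}\Pi^{-2}$ is as close to $W$ in $H^1$ as we wish.

Fix $\Pi$. In the rest of the construction use the constants of the zone $[a_m,b]$. This changes $W_1$ by $o(1)$, and it changes $E_{m-1}$ and $N_m$ by factors $1+O(1/m)$.

Fix $\varrho<1$ close to $1$ and a large $J$. Put
$$d=m-1,\qquad I(z)=\frac{s+z}{1+sz},\qquad U(\zeta)=\zeta^dI(\zeta)\frac{\Pi(1/\zeta)}{\Pi(\zeta)},$$
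$$\Psi(z)=\varrho sW_1(0)\sum_{l=1}^J\frac{(-\theta/4)^l}{l!}\frac{A_{d-2l}}{A_d}z^{d-2l}.$$
On the circle, $|U|=1$ and $\Psi=O(1/m)$. Hence the symmetric measures
$$Q_s+\left(|W_1|\frac{1-\varrho^2}{|1\mp\varrho U|^2}\pm\frac{2\operatorname{Re}\Psi}w\right)\frac{dt}{2\pi}\tag{15}$$
are positive for large $m$. Expand the Poisson kernel in powers of $U$. The Riemann–Lebesgue lemma shows that both measures converge weakly to $Q_s+|W_1|\,dt/2\pi$.

Dividing both by the mass of their average defines $Q^\pm$ and proves (i). This mass is arbitrarily close to one, so we may omit the division when checking (ii) and (iii).

The density of $\sigma$ is bounded by Equation (15). The same expansion gives $w\,d\sigma=2\operatorname{Re}\Phi\,dt/2\pi$, where
$$\Phi(z)=\Psi(z)+\sum_{k\ge1\text{ odd}}\varrho^kz^{kd}I(z)^k\frac{\Pi(1/z)^{k-1}}{\Pi(z)^{k+1}}.$$
For $d\ge2\deg\Pi$, every term is analytic on the disc, and those with $k\ge3$ vanish to order at least $2d$. The series converges uniformly on the circle, with a bound independent of $m$. Schwarz's lemma gives
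$$|\Phi(z)|\le K|z|^{d-2J},\qquad \Phi(q)=q^d\big(\varrho I(q)W_1(q)e^{\theta q}+o(1)\big).$$

By Equation (1),
$$\int\frac{d\sigma}y=\frac{4q}r\operatorname{Re}\oint_{|z|=1}\frac{\Phi(z)e^{-\theta(z+1/z)/2}}{(1-qz)(z-q)}\frac{dz}{2\pi i}.$$
Move the contour to $|z|=q/2$. The new integral is $O((q/2)^d)$, and the pole at $q$ contributes
$$E_d\big(\varrho(1-q^2)W_1(q)I(q)+o(1)\big).$$
The corresponding integral for $\int d\sigma$ has no pole at $q$. Together with Equation (2), this proves (ii).

For (iii), let $\mathcal L(P)=\int wP\,d\sigma$. Then $\mathcal L(T_j)$ is the $j$th Taylor coefficient of $\Phi$. These coefficients are uniformly bounded, and the $d$th equals $\varrho sW_1(0)$. Since $\sum_{j>d}1/A_j=o(1/A_d)$, Lemma 2 gives
$$\|\mathcal L\|\le\frac{(1+\delta)\varrho sW_1(0)+o(1)}{A_d},\tag{16}$$
where $\delta$ is arbitrarily small for large $J$. Also $\mathcal L(e_i)=0$ for $i<d-2J$.

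Let $u$ be finitely supported with $u(0)=0$, and let it represent $P=\sum c_je_j$. We have $P(x_0)=0$ and $y=r(x_0-x)$. Dividing the entire series $P(x)-P(x_0)$ by $y$ gives
$$\sum_ku(k)\Delta_k=-\frac1r\sum_{i<j}c_j\,x_0^{j-i-1}\frac{\|x^i\|}{\|x^j\|}\,\mathcal L(e_i).$$
In every nonzero term, $\|x^i\|/\|x^j\|\le(\theta/(d-2J))^{(j-i)/2}$. Young's convolution inequality and Equation (8) yield
$$\Big|\sum_ku(k)\Delta_k\Big|^2\le(1+o(1))\frac{\theta e^\theta}{mr^2}\,\|\mathcal L\|^2\,\mathbf E_bu^2.$$
Equation (6) gives $\theta e^\theta/(mr^2A_d^2)=2/(bN_m)$. Taking the supremum over $u$ and using Equation (16) proves (iii). $\square$

**Proof of Theorem 2(b):** We may take $\mathcal U$ open. First let $\eta=Q(\{b\})>0$, and suppose that the assertion fails for infinitely many $n$.

Along a subsequence, with $m=m_C$ or $m=m_C+1$, we have $\xi_{m-1}\to0$ and $\xi_m\to\xi\in(0,\infty]$. Put $\tau=\min\{1,\sqrt{\kappa\xi}\}$. Then $\rho_n\sim E_{m-1}(q+\tau)/(1+q\tau)$. Since $\kappa=\eta/W(0)^2$, we can choose $s<\tau$, and then a small $\varepsilon$, such that
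$$z\frac{q+\tau}{1+q\tau}+3\varepsilon<e^{-D(\nu\|Q)}\frac{q+s}{1+qs},\qquad \frac{s^2W(0)^2+\varepsilon}{(\eta-\varepsilon)\xi}<1.\tag{17}$$
Take $Q^\pm$ from Lemma 5, with $\varepsilon$ small enough that their limit lies in $\mathcal U$.

*Two random vocabularies.* Let $n'=n(1+2m^{-2})$. Under hypothesis $\pm$, the words are the points $y_i$ of a Poisson process with intensity $n'y^{-1}dQ^\pm(y)$. Word $i$ has probability $y_i/S$, where $S=\sum y_i$, and receives an independent Poisson count of mean $y_i$. The expected vocabulary size is $M^\pm=n'\int y^{-1}dQ^\pm$.

By Bernstein's inequality, all of the following hold except with probability $K\exp(-nq^{2m}/K)$:

- $1+m^{-2}\le S/n\le1+3m^{-2}$, so the distribution belongs to $\mathcal P_n(C)$;
- its shadow lies in $\mathcal U$;
- its vocabulary size is within $\varepsilon nE_{m-1}$ of $M^\pm$;
- the total count is at least $n$.

The exceptional probability is $o(e^{-L})$, because $L=o(n/N_{m-1})$.

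From the Poisson profile we can simulate a sample. Give the observed words distinct random labels in $\{1,\dots,\lceil n/a\rceil\}$, order their tokens at random, and keep the first $n$. Conditionally on a vocabulary in $\mathcal P_n(C)$ and on a total count of at least $n$, this is an i.i.d. sample from the randomly labeled distribution.

Estimate the vocabulary size from this sample, and compare the estimate with $(M^++M^-)/2$. By Lemma 5(ii) and Equation (17), this is a test whose two error probabilities sum to at most $3e^{-L}$.

*No such test exists.* Under the two hypotheses, the profile entries are independent Poisson variables with means $\lambda_k(1\pm\delta_k)$, where
$$\lambda_k\ge n'(\eta-\varepsilon)\pi_k(b)/b,\qquad \lambda_k\delta_k=n'\Delta_k .$$
Put $\Sigma=\sum_{k\ge1}\lambda_k\delta_k^2$. Lemma 5(iii) and Equation (17) give $\limsup\Sigma/(2L)<1$.

We also have $\sup_k|\delta_k|\to0$. Indeed, each fixed $\delta_k$ tends to zero by Lemma 5(iii). Furthermore $|\delta_k|\le K\int(y/b)^kd|\sigma|$, which is uniformly small for large $k$ by Lemma 5(ii).

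Let $p_\pm$ be the two laws of the profile. Their affinity is
$$\mathcal A=\sum\sqrt{p_+p_-}=\exp\Big(-\sum_k\lambda_k\big(1-\sqrt{1-\delta_k^2}\big)\Big)=e^{-(1+o(1))\Sigma/2}.$$
Under the law $\sqrt{p_+p_-}/\mathcal A$, the entries are independent Poisson variables with means $\lambda_k\sqrt{1-\delta_k^2}$. Under this law the log likelihood ratio
$$\Lambda=\sum_k\Big(\varphi_k\log\frac{1+\delta_k}{1-\delta_k}-2\lambda_k\delta_k\Big)$$
has mean $o(\Sigma)$ and variance $O(\Sigma)$. By Jensen's inequality, the error probabilities of any test sum to at least
$$\sum\min(p_+,p_-)=\mathcal A\,\mathbf Ee^{-|\Lambda|/2}\ge e^{-(1+o(1))\Sigma/2-K\sqrt\Sigma}>3e^{-L}.$$
This is a contradiction.

Finally, suppose that $\eta=0$ and that $n$ runs on the plateaus. Apply the case just proved to $(1-\varepsilon)Q+\varepsilon\delta_b$. For small $\varepsilon$ this law lies in $\mathcal U$, and its constant $(1-\varepsilon)e^{-D(\nu\|Q)}$ exceeds $z$. By Lemma 1, the two staircases are asymptotically equal on the plateaus. $\square$

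### 3.6 Estimation without Knowledge of the Zone

Proposition 1 requires a zone and a polynomial. By Lemma 1, widening the zone by an amount of order $1/\mu$ already changes the constant. We therefore look for a zone that extends beyond the true one by only $o(1/\mu)$, and such that the words it omits do little harm.

**Proof of Theorem 2(a):** Let $\mathcal Z_R$ be the family of zones contained in $[1/R,R]$ with length at least $1/R$. First fix $R\ge2$, and suppose that the true zone $C_0=[a_0,b_0]$ belongs to $\mathcal Z_R$.

Put $h=\mu^{-9/8}$ and $R'=100R^3$. A *candidate* is a zone in $\mathcal Z_{R'}$ with endpoints in $h\mathbb Z$. By Equation (3), there are $O(\mu^{9/4})=e^{o(L)}$ candidates. Steps 1–4 are uniform over $C_0\in\mathcal Z_R$ and $\mathbb P_n\in\mathcal P_n(C_0)$.

*Step 1: two tests for each candidate.* For a candidate $C$, let $d$ be the even member of $\{m_C-4,m_C-3\}$. Let $u^\pm$ represent $y(1\mp2x)T_d(x)$. Since $u^\pm(0)=0$, the statistics $Z^\pm=\sum_\omega u^\pm(Y_\omega)$ are functions of the profile.

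The represented polynomials are bounded combinations of $T_{d-2},\dots,T_{d+2}$, and $N_{d+2}=o(n/L)$. Apply Equation (9), and Lemma 4 with both signs of the multiplier $2L/n$. Except with probability $Ke^{-2L}$,
$$\Big|Z^\pm-\sum_\omega\mathbf E_{y_\omega}u^\pm\Big|\le2n+o(1)G_C.\tag{18}$$
Say that the *upper test fires* if $Z^+>5e^\theta n$, and that the *lower test fires* if $Z^->5e^\theta n$.

On $C$ we have $|\mathbf E_yu^\pm|\le3e^\theta y$. Below $C$ we have $\mathbf E_yu^+\le-\Gamma_C(y)/K$, and above $C$ we have $\mathbf E_yu^-\le-\Gamma_C(y)/K$. On either side of $C$,
$$\mathbf E_y(u^++u^-)=2ywT_d\ge\Gamma_C(y)/K.$$
Equation (18) therefore has three consequences:

- the upper test can fire only if some rate lies above $C$;
- the lower test can fire only if some rate lies below $C$;
- if neither fires, then $G_C\le Kn$.

*Step 2: choosing the zone.* Let $\hat b$ be the smallest grid point at least $1/R$ such that no candidate with right endpoint at least $\hat b$ fires its upper test. Let $\hat a$ be the largest grid point at most $R$ such that no candidate with left endpoint at most $\hat a$ fires its lower test. Let $b'$ be the smallest grid point at least $\max\{\hat b,\hat a+1/R'\}$. Put
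$$\hat C=[\hat a,b'],\qquad C'=[\hat a-h,b'+h].$$

Suppose that Equation (18) holds for all candidates. Then $\hat a\ge a_0-h$ and $\hat b\le b_0+h$, and both intervals are candidates. Neither test fires for $\hat C$, so $G_{\hat C}\le Kn$. Widening a zone decreases $|x|$ at points that remain outside, and $|m_{C'}-m_{\hat C}|\le1$. Thus $G_{C'}\le Kn$ as well. On samples for which $C'$ is not a candidate, we output zero.

*Step 3: choosing the polynomial.* The functions $\bar g$ and $\chi$ in Equation (12) form a bounded equicontinuous family on $[1/R,R]$. To any fixed accuracy, they are uniformly approximated by finitely many functions of the form $e^{-y}$ times a polynomial.

As in (Bhat and Sproat, 2009), estimate $\int e^{-y}y^kdQ_n$ by $(k+1)!\varphi_{k+1}/n$. By Lemma 4, any fixed accuracy is attained except with probability $Ke^{-n/K}$. We can therefore estimate all the numbers $B(C,g,m)$ simultaneously to within $\varepsilon E_{m-1}$. Choose the admissible pair for $C'$ with the smallest estimate, and output its estimator from Proposition 1.

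By a union bound, these estimates, Equation (18), and the bounds of Proposition 1 all hold together with probability at least $1-e^{-L}$ for large $n$. We work on this event.

*Step 4: comparing the zones.* Put $\ell_n=q(C_0)^{m_{C_0}}$. In all cases the error is at most $Knq(C')^{m_{C'}}$.

If $b'>\hat b$, then $C'$ has length at most $2/R'$, so $q(C')\le1/(100R^2)$. Since $q(C_0)\ge1/(4R^2)$ and both degrees are asymptotic to $\mu$, the error is $o(n\ell_n)$.

Otherwise $C'\subset[a_0-2h,b_0+2h]$. Suppose that an endpoint of $C'$ differs from the corresponding endpoint of $C_0$ by more than $\mu^{-1/2}$. Lemma 1 with $\kappa=1$ then bounds the error by
$$Kn\ell_n\exp\big(K\mu h-\sqrt\mu/K\big)=o(n\ell_n).$$

In the remaining case, every rate outside $C'$ is within $2\mu^{-1/2}$ of $\hat C$. Let $x$ and $x'$ be its coordinates for $\hat C$ and $C'$. Then $|x|-|x'|\ge h/K$, and
$$\operatorname{arccosh}|x|-\operatorname{arccosh}|x'|\ge\frac{|x|-|x'|}{\sqrt{x^2-1}}\ge\frac{h\mu^{1/4}}K.$$
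It follows that $G_{C'}\le K\exp(-\mu^{1/8}/K)\,G_{\hat C}=o(n)$.

Take $\varepsilon$ small in terms of $R$. We have shown that for all $n$ beyond some $n_R$, with probability at least $1-e^{-L}$, one of the following holds.

(I) The error is at most $n\ell_n/R$.

(II) The endpoints of $C'$ are within $\mu^{-1/2}$ of those of $C_0$, and $C'\subset[a_0-2h,b_0+2h]$. For every pair admissible for $C'$, the error is at most $n\big(B(C',g,m)+E_{m-1}(C')/R\big)$.

*Step 5: the constant.* Define $\tilde{\mathbb O}_n$ by taking $R=R_n\to\infty$ so slowly that $n\ge n_{R_n}$. This choice depends only on the sequence $L$, and every fixed zone eventually belongs to $\mathcal Z_{R_n}$.

Now let $Q_n\to Q$, and fix the value of $\kappa$ belonging to $Q$ and $C_0$. Alternative (I) gives an error of $o(n\rho_n)$. For (II), consider any sequence of zones $C'$ with the stated properties. Lemma 1 gives
$$\rho_n(C')\le(1+o(1))\rho_n(C_0).\tag{19}$$

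Let $m$ be the last index with $\tau_m<1$ for $C'$. It suffices to treat subsequences along which $\tau_m\to\tau\in[0,1]$, so that $\xi_m\to\tau^2/\kappa$. For every fixed rational polynomial $g$ with $g(q)>0$, the pair $(g,m)$ is eventually admissible. Weak convergence gives
$$\int\bar g\,dQ_n\to\int|g|\,dQ,\qquad \limsup\int\chi\,dQ_n\le Q(\{b\}).$$

Suppose that $D(\nu\|Q)<\infty$. Then $Q(\{b\})/\kappa\le W(0)^2$, and hence
$$\limsup\frac{B(C',g,m)}{E_{m-1}(C')}\le\frac{q\int|g|\,dQ+\tau W(0)|g(0)|}{g(q)}.\tag{20}$$
Let $H(z)=(1+\tau z)^2/(1-qz)^2$. We have
$$H(0)=1,\qquad H(q)=\frac{(1+q\tau)^2}{(1-q^2)^2},\qquad \int|H|\frac{dt}{2\pi}=\frac{1+2q\tau+\tau^2}{1-q^2}.$$
Approximate $H(p_k^*)^2$ uniformly on the closed disc by rational polynomials $g$, and then let $k\to\infty$. By Szegő's theorem and Equation (2), the right side of Equation (20) approaches
$$(1-q^2)W(q)\,\frac{q(1+2q\tau+\tau^2)+\tau(1-q^2)}{(1+q\tau)^2}=e^{-D(\nu\|Q)}\frac{q+\tau}{1+q\tau}.$$
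Equations (5) and (19) now give the required bound.

If $D(\nu\|Q)=\infty$, use $g(z)=zp(z)^2$ with $p$ rational. The term containing $g(0)$ in Equation (12) vanishes. The remaining ratio $\int|p|^2dQ/p(q)^2$ can be made arbitrarily small by Szegő's theorem. $\square$

## 4 Results and Discussion

We collect some consequences and limitations of the theorems.

- **The rate.** For $L=\log n$, Lemma 1 gives
$$\rho_n=\exp\left(-(1+o(1))\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\cdot\frac{\log n}{\log\log n}\right).$$
This is smaller than every fixed power of the normalized error guaranteed by (Wu and Yang, 2019). The gain comes from the upper bound $b/n$, which their model does not impose.

- **The hardest population.** The constant $e^{-D(\nu\|Q)}$ is at most one, with equality only at $Q=\nu$. Every sequence of shadows has a convergent subsequence. Theorem 2 therefore shows that, on the plateaus, the minimax error over all of $\mathcal P_n(C)$ at confidence $1-e^{-L}$ is $(1+o(1))nE_{m_C}$. Our estimator attains it with no convergence assumption.

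- **Zipf's law.** If probability is inversely proportional to rank within the zone, then $dQ=dy/(y\log(b/a))$. Since $\sqrt{(y-a)(b-y)}=\frac r2|1-\zeta^2|$, Poisson's formula gives the constant $\pi q/\log(b/a)$. For $b=9a$ it is about $0.715$.

- **Long plateaus.** Consecutive thresholds have ratio $N_{m+1}/N_m=4(m+1)/\theta$. Thus $n$ can grow by an unbounded factor while the optimal normalized error stays the same to first order. Across each threshold, it is multiplied by $q$.

- **Limitations.** When $D(\nu\|Q)=\infty$, we prove the bound $o(n\rho_n)$ but do not identify the smaller rate. When $Q(\{b\})=0$, the lower bound in Theorem 2 is asserted only on the plateaus, which suffices for Theorem 1. The results are asymptotic, the sequence $R_n$ is not made explicit, and we make no claim about performance on particular corpora.

## 5 Conclusion

In the LNRE model of Bhat and Sproat, we have replaced the error bound $\epsilon n$ by $(e^{-D(\nu\|Q)}+o(1))n\rho_n$. For shadows of finite relative entropy and independent samples, this almost sure guarantee cannot be improved, even by a constant factor. One estimator attains it from the profile alone, so knowing the zone and the limiting shadow brings no first-order gain in this guarantee.
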